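\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\LFA}{\textnormal{\textsc{wtd-FLAg}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
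\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\BY}{B_{\mathsf Y}}
\newcommand{\Dagg}{\bD_{\mathsf{AGG}}}

\title{Label Differential Privacy via Aggregation:\\
A Short Proof by Splitting the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Brahmbhatt, Saket,
Havaldar, Nasery, Makhija and Raghuveer on \emph{label differential privacy}
(label-DP). The theorem says that $m = O(n/\log(1/\delta))$ Gaussian-weighted
sums of $n$ training examples are $(\eps,\delta)$-label-DP when the labels are
bounded and far from linear in the features, and that these sums preserve the
optimum of linear regression.

We split the aggregated regression residual into two independent Gaussian
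parts. After conditioning on one of them, the other serves as the noise of an
ordinary Gaussian mechanism, and privacy follows from one application of
Markov's inequality. Gaussians of different variances are never compared, and
the Hanson--Wright inequality is not needed. Utility follows from the standard
subspace embedding argument, which we include. The proof is self-contained and
covers the whole parameter range of the original theorem, with better constants.
\end{abstract}

\section{Introduction}
A randomized mechanism is \emph{differentially private} \cite{DMNS} if its
output reveals little about any one record of its input. When the records are
training examples and only their labels are confidential, it is enough to hide
a change in one label. This weaker requirement is \emph{label differential
privacy} (label-DP) \cite{CH}, and it is usually met by adding noise.

Brahmbhatt et al.\ \cite{BSHNMR} showed that aggregation can take the place of
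noise. Their \emph{weighted feature and label aggregation} mechanism, \LFA{},
releases $m$ linear combinations of the $n$ examples with independent $N(0,1)$
weights. Their main theorem gives a label-DP guarantee governed by the optimal
loss of linear regression, with no dependence on the dimension or conditioning
of the features. It also shows that regression on the aggregates is nearly
optimal for the original data.

The difficulty in the privacy proof is that, given the aggregated features,
changing a label moves both the mean and the variance of the aggregated labels.
If only the mean moved, the familiar analysis of the Gaussian mechanism would
apply.

\medskip\noindent
{\bf Informal description of our results.} We show that one can arrange for
only the mean to move. On two neighboring datasets, the aggregated labels can
be realized as $\bmu+\tau\bg$ and $\ol{\bmu}+\tau\bg$, where $\bg$ is a standard
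Gaussian vector independent of everything else. The scale $\tau$ is the same
for both and has order $\sqrt n$, while the coordinates of $\bmu-\ol{\bmu}$ are
independent Gaussians of bounded variance. The exponential moments of the
privacy loss can then be computed exactly in one line.

\medskip\noindent
{\bf Contributions of this paper:}
\begin{itemize}
\item We reduce the privacy of \LFA{} to that of the Gaussian mechanism, and
obtain the guarantee of \cite{BSHNMR} under weaker numerical conditions. This
reduction is the new part of the paper.
\item We observe that the standard subspace embedding argument gives the
utility guarantee of \cite{BSHNMR}, with a failure probability free of $n$ and
of all bounds on the data and the regressors.
\end{itemize}

\noindent
{\bf Organization of the paper.} Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:results} states the theorem, and Section~\ref{sec:discussion}
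checks that it implies the original one. Section~\ref{sec:overview} explains
the idea and Section~\ref{sec:prelims} lists the Gaussian facts we use. Privacy
is proved in Section~\ref{sec:privacy} and utility in
Appendix~\ref{sec:utility}.

\section{Related Work}\label{sec:related}

{\bf Label differential privacy and aggregation.} Label-DP for regression can
be obtained by randomizing individual labels \cite{Ghazi} or by adding noise to
aggregated ones \cite{JFM}. The closest work to ours is \cite{BSHNMR}, which
contains the only earlier proof of its main theorem that we know of. We keep
its starting observation: given the aggregated features, an aggregated label is
Gaussian with variance equal to the optimal regression loss. That paper also
treats two mechanisms based on sampled disjoint bags, which we do not consider.

\medskip\noindent
{\bf Privacy of Gaussian projections.} Blocki et al.\ \cite{BBDS} and Sheffet
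\cite{Sheffet} proved that a Gaussian projection protects entire rows of a
matrix whose least singular value is large. Lev et al.\ \cite{Lev} simplified
and sharpened the analysis using the formula for the R\'enyi divergence between
multivariate Gaussians. Wei et al.\ \cite{Wei} expressed the exact privacy
curve of any pair of Gaussians through generalized $\chi^2$ distributions, and
applied this to projections. The projection bounds of \cite{Lev,Wei} concern
the removal of a row and require its leverage to be below $1$. They do not give
the theorem studied here, which allows leverage $1$, as happens when a feature
is nonzero on a single example. Hu et al.\ \cite{Hu} analyze a different, noisy
Wishart projection by separating the randomness seen by the unchanged columns
from the rest.

\medskip\noindent
{\bf Borrowed techniques.} Gaussian mechanisms whose sensitivity is itself
random appear, for instance, in \cite{KKMM,CGST}. Bounding $\delta$ by an
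exponential moment of the privacy loss is the method of \cite{Abadi,Mironov}.
Writing a Gaussian as a sum of two independent ones is classical, although we
have not seen it used in this way for Gaussian projections. The use of subspace
embeddings for regression goes back to Sarl\'os \cite{Sarlos} (see also
\cite{Woodruff}), and the net argument in Appendix~\ref{sec:utility} is the
textbook one \cite[Chapter~4]{Vershynin}.

\section{Problem Definition, the Aggregation Mechanism and Results}
\label{sec:results}
We follow the notation of \cite{BSHNMR}. A dataset is a pair $\bD=(\bX,\by)$,
where the rows of $\bX\in\R^{n\times d}$ are the feature vectors and
$\by\in\R^n$ lists the labels. We identify the linear regressor
$\bx\mapsto\br\T\bx$ with $\br$, and write $\val(\bD,\br)=\|\by-\bX\br\|^2$ for
its loss. For a class $\mc C$ of regressors,
$\opt(\bD,\mc C)=\inf_{\br\in\mc C}\val(\bD,\br)$. The class of all linear
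regressors is $\mc F$, and $\mc F_{B_{\mathsf r}}$ consists of those with
$\|\br\|\le B_{\mathsf r}$. Vector norms are Euclidean and logarithms are
natural. Two datasets are \emph{neighbors} if both have labels in $[-\BY,\BY]$
and they agree except in one label.

\begin{definition}[Label-DP]\label{def:dp}
A mechanism $\mc A$ is $(\eps,\delta)$-label-DP on $\bD$ if, for each neighbor
$\ol{\bD}$ of $\bD$ and each measurable set $S$,
\[
\Pr[\mc A(\bD)\in S]\le e^{\eps}\Pr[\mc A(\ol{\bD})\in S]+\delta,
\]
and the same holds with $\bD$ and $\ol{\bD}$ exchanged.
\end{definition}

Algorithm~\ref{alg:flag} is the mechanism of \cite{BSHNMR} in matrix form. From
now on $\mc A$ denotes this mechanism.

\begin{algorithm}[H]
\caption{\LFA{} \cite{BSHNMR}}\label{alg:flag}
\begin{algorithmic}
\STATE {\bfseries Input:} a dataset $\bD=(\bX,\by)$ and a number $m\ge1$ of
aggregates.
\STATE Draw $\bW\in\R^{n\times m}$ with independent $N(0,1)$ entries.
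\STATE {\bfseries Output:} $\Dagg=(\bW\T\bX,\ \bW\T\by)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps,\gamma>0$ and $\delta\in(0,1)$. Suppose that $\bD$ has labels in
$[-\BY,\BY]$ and that $\opt(\bD,\mc F)\ge\gamma n$. Then \LFA{} is
$(\eps,\delta)$-label-DP on $\bD$ whenever
\begin{equation}\label{eq:hyp}
n\ge\frac{16\BY^2}{\gamma}
 \max\left\{1,\frac{400\log^2(1/\delta)}{\eps^2}\right\},
\qquad
m\le\frac{\eps\gamma n}{160\BY^2}
 \min\left\{1,\frac{\eps}{10\log(1/\delta)}\right\}.
\end{equation}
Moreover, for any dataset $\bD$, any $m\ge1$, any $\mc C\subseteq\mc F$ and any
$\theta\in(0,2)$, with probability at least
\begin{equation}\label{eq:prob}
1-2\cdot9^{d+1}\exp\left(-m\theta^2/512\right)
\end{equation}
every minimizer $\br^*$ of $\val(\Dagg,\cdot)$ over $\mc C$ satisfies
$\val(\bD,\br^*)\le(1+\theta)\,\opt(\bD,\mc C)$.
\end{theorem}

No lower bound is assumed on the regression loss of the neighbor $\ol{\bD}$.

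\subsection{Discussion of Results}\label{sec:discussion}
We check that Theorem~\ref{thm:main} contains the main theorem of
\cite{BSHNMR}, which is the first theorem in Section~3 of that paper. Nothing
here is used in our proofs.

\medskip\noindent
{\bf Privacy.} The original conditions are
\begin{equation}\label{eq:orig}
n\ge\frac{16\BY^2}{\gamma}
 \max\left\{1,\frac{25\log^2(2/\delta)}{c_0^2\eps^2}\right\},
\qquad
m\le\frac{\eps\gamma n}{160\BY^2}
 \min\left\{1,\frac{2c_0\eps}{5\log(2/\delta)}\right\}.
\end{equation}
Here $c_0$ is the constant of the Hanson--Wright inequality \cite{RV}, applied
there to $\bg\sim N(0,\bI_k)$ in the form
\[
\Pr\left[|\bg\T\bA\bg-\operatorname{tr}\bA|>t\right]\le
2\exp\left(-c_0\min\left\{t^2/\|\bA\|_F^2,\ t/\|\bA\|_2\right\}\right).
\]
The value $0.145$ is admissible \cite{Moshksar}, and every admissible value is
at most $1/4$. To see the latter, take $\bA=\bI_k$ and $t=x\sqrt{2k}$, and let
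$k\to\infty$. The central limit theorem gives
$\Pr[|N(0,1)|>x]\le2e^{-2c_0x^2}$ for all $x>0$, which forces $2c_0\le1/2$.
Hence $25/c_0^2\ge400$ and $2c_0/5\le1/10$, so \eqref{eq:orig} implies
\eqref{eq:hyp} even for the best possible $c_0$.

\medskip\noindent
{\bf Utility.} The original statement has $\mc C=\mc F_{B_{\mathsf r}}$,
feature vectors of norm at most $B_{\mathsf X}$, and failure probability
\[
\exp\Big(-\min\big\{\Omega(m^2)-O(\log n),\
 \Omega(m\theta^2)-O(d\log R)\big\}\Big),\qquad
R=\frac{m^2n(\BY+B_{\mathsf X}B_{\mathsf r})^2}{\theta\gamma}.
\]
Since $n\ge16\BY^2/\gamma\ge16$ and $\gamma\le\BY^2$ (consider $\br=0$), we
have $R\ge8$, and so $2\cdot9^{d+1}\le R^{3d}$. The failure probability in
\eqref{eq:prob} is therefore at most $\exp(-(m\theta^2/512-3d\log R))$, which
implies the original bound.

\section{Overview of our Techniques}\label{sec:overview}

{\bf Privacy.} Write the label vector as its least-squares fit plus a residual
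of length $\sigma=\sqrt{\opt(\bD,\mc F)}$. Aggregation turns the residual into
$N(0,\sigma^2\bI_m)$ noise, independent of the aggregated features. A neighbor
has a different fit and a different residual length $\ol\sigma$. From this
point, \cite{BSHNMR} compares the two Gaussian densities directly. The log-ratio
is rewritten as an indefinite quadratic form in $2m$ variables plus a
normalizing term. The mean of the form is balanced against that term, its
matrix norms are estimated, and the Hanson--Wright inequality is applied.

We instead keep as noise only a part that both datasets share. With
$\tau^2=\frac12\min\{\sigma^2,\ol\sigma^2\}$, write
\[
N(0,\sigma^2\bI_m)\ \overset{d}{=}\ \sqrt{\sigma^2-\tau^2}\,\bh+\tau\bg
\]
for independent standard Gaussians $\bh,\bg$, do the same for $\ol\sigma$, and
reveal $\bh$ to the adversary. The change of variance has now become a shift of
the mean in the direction $\bh$. This shift is small because
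$x\mapsto\sqrt{x^2-\tau^2}$ is $\sqrt2$-Lipschitz for $x\ge\sqrt2\,\tau$. It
matters that we keep only half of the common variance. The choice
$\tau=\min\{\sigma,\ol\sigma\}$ would give a shift of
$\sqrt{|\sigma^2-\ol\sigma^2|}\,\bh$, whose coefficient can grow with $n$.

\medskip\noindent
{\bf Utility.} The proof in \cite{BSHNMR} places a fine net on the ball of
regressors and controls the rounding error in both losses, which requires a
bound on every weight. However, all the vectors $\by-\bX\br$ lie in one
subspace of dimension at most $d+1$. By homogeneity, a net of constant
resolution on its unit sphere is enough.

\section{Preliminaries}\label{sec:prelims}
Let $\bW$ be as in Algorithm~\ref{alg:flag}. For fixed $\bu\in\R^n$ we have
$\bW\T\bu\sim N(0,\|\bu\|^2\bI_m)$. For fixed matrices with $\bA\T\bB=0$, the
matrices $\bW\T\bA$ and $\bW\T\bB$ are independent, being jointly Gaussian and
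uncorrelated. We also use the two Gaussian integrals
\begin{equation}\label{eq:mgf}
\E\,e^{\bv\T\bg}=e^{\|\bv\|^2/2},\qquad
\E\,e^{t\|\bg\|^2/2}=(1-t)^{-m/2},
\end{equation}
valid for $\bg\sim N(0,\bI_m)$, fixed $\bv\in\R^m$ and $t<1$. Finally, the
power series of $\log(1-t)$ gives
\begin{equation}\label{eq:log}
(1-t)^{-1}\le e^{t+t^2}\qquad\text{for }|t|\le1/2 .
\end{equation}

\section{Privacy Analysis of \LFA{}}\label{sec:privacy}
Fix $\bX$ and two label vectors $\by,\ol{\by}$. Let $\bP$ be the orthogonal
projection onto the column space of $\bX$, let $\bP_\perp=\bI_n-\bP$, and put
$\sigma=\|\bP_\perp\by\|$ and $\ol\sigma=\|\bP_\perp\ol{\by}\|$. Then
$\sigma^2=\opt((\bX,\by),\mc F)$, and the triangle inequality gives
\begin{equation}\label{eq:tri}
|\sigma-\ol\sigma|\le\|\bP_\perp(\by-\ol{\by})\|.
\end{equation}

\begin{lemma}\label{lem:privacy}
Suppose $\sigma,\ol\sigma>0$ and
$\kappa\ge2\|\by-\ol{\by}\|/\min\{\sigma,\ol\sigma\}$. If $\eps,\lambda>0$ and
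$t:=\lambda(\lambda+1)\kappa^2<1$, then every measurable set $S$ satisfies
\[
\Pr[\mc A(\bX,\by)\in S]\le e^\eps\Pr[\mc A(\bX,\ol{\by})\in S]
 +e^{-\lambda\eps}(1-t)^{-m/2}.
\]
\end{lemma}

\begin{proof}
\emph{Splitting the residual.} Put $\tau=\min\{\sigma,\ol\sigma\}/\sqrt2$,
$b=\sqrt{\sigma^2-\tau^2}$ and $\ol b=\sqrt{\ol\sigma^2-\tau^2}$. Let
$\bg,\bh\sim N(0,\bI_m)$ be independent of each other and of $\bW$. In
$\bW\T\by=\bW\T\bP\by+\bW\T\bP_\perp\by$, the last term is $N(0,\sigma^2\bI_m)$
and independent of $(\bW\T\bX,\bW\T\bP\by)$, so we may replace it by
$b\bh+\tau\bg$. The same applies to $\ol{\by}$. Thus
\begin{align*}
\mc A(\bX,\by)&\overset{d}{=}Z:=(\bW\T\bX,\ \bmu+\tau\bg),
 &\bmu&:=\bW\T\bP\by+b\,\bh,\\
\mc A(\bX,\ol{\by})&\overset{d}{=}\ol Z:=(\bW\T\bX,\ \ol{\bmu}+\tau\bg),
 &\ol{\bmu}&:=\bW\T\bP\ol{\by}+\ol b\,\bh .
\end{align*}
Since $b\ge\sigma/\sqrt2$ and $\ol b\ge\ol\sigma/\sqrt2$, we have
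$|b-\ol b|=|\sigma^2-\ol\sigma^2|/(b+\ol b)\le\sqrt2\,|\sigma-\ol\sigma|$. So
by \eqref{eq:tri} and Pythagoras, the shift $\bv:=(\bmu-\ol{\bmu})/\tau$ is
$N(0,s^2\bI_m)$ with
\[
s^2=\frac{\|\bP(\by-\ol{\by})\|^2+(b-\ol b)^2}{\tau^2}
 \le\frac{2\|\by-\ol{\by}\|^2}{\tau^2}\le\kappa^2 .
\]

\emph{The Gaussian mechanism.} Given $(\bW,\bh)$, the first components of $Z$
and $\ol Z$ are the same constant, and the second components are
$N(\bmu,\tau^2\bI_m)$ and $N(\ol{\bmu},\tau^2\bI_m)$. The log-ratio of these two
densities at the point $\bmu+\tau\bg$ is
\[
\ell:=\tfrac12\|\bg+\bv\|^2-\tfrac12\|\bg\|^2=\bv\T\bg+\tfrac12\|\bv\|^2 .
\]
Hence $\Pr[Z\in S,\ \ell\le\eps\mid\bW,\bh]\le
e^\eps\Pr[\ol Z\in S\mid\bW,\bh]$, and averaging gives
$\Pr[Z\in S]\le e^\eps\Pr[\ol Z\in S]+\Pr[\ell>\eps]$. Now use Markov's
inequality and apply \eqref{eq:mgf}, first to $\bg$ and then to the independent
vector $\bv$:
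\[
e^{\lambda\eps}\Pr[\ell>\eps]\le\E\,e^{\lambda\ell}
 =\E\,e^{\lambda(\lambda+1)\|\bv\|^2/2}
 =\big(1-\lambda(\lambda+1)s^2\big)^{-m/2}\le(1-t)^{-m/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the privacy statement in Theorem~\ref{thm:main}]
Take $\kappa=8\BY/\sqrt{\gamma n}$ and $\lambda=2\log(1/\delta)/\eps$. The four
inequalities in \eqref{eq:hyp} say exactly that
\[
\kappa\le2,\qquad\lambda\kappa\le\tfrac15,\qquad
m\kappa^2\le\tfrac25\eps,\qquad m\lambda\kappa^2\le\tfrac2{25}\eps .
\]
Let $(\bX,\ol{\by})$ be a neighbor of $\bD=(\bX,\by)$. Then
$\|\by-\ol{\by}\|\le2\BY\le\sqrt{\gamma n}/2$, so \eqref{eq:tri} gives
$\min\{\sigma,\ol\sigma\}\ge\sqrt{\gamma n}/2$, and $\kappa$ is admissible in
Lemma~\ref{lem:privacy}. Moreover, $t=\lambda^2\kappa^2+\lambda\kappa^2$
satisfies
\[
t\le\tfrac1{25}+\tfrac25<\tfrac12,\qquad
mt\le\left(\tfrac2{25}+\tfrac25\right)\lambda\eps<\tfrac12\lambda\eps .
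\]
By \eqref{eq:log},
$e^{-\lambda\eps}(1-t)^{-m/2}\le e^{-\lambda\eps+mt}\le
e^{-\lambda\eps/2}=\delta$. The hypotheses of the lemma are symmetric in $\by$
and $\ol{\by}$, so both inequalities of Definition~\ref{def:dp} follow.
\end{proof}

\section{Conclusions}
Gaussian-weighted aggregation protects labels because part of the regression
residual acts as the noise of a Gaussian mechanism. Seen this way, the privacy
theorem of \cite{BSHNMR} needs only an orthogonal projection, two Gaussian
integrals and Markov's inequality.

Lemma~\ref{lem:privacy} can also be used directly to choose $m$. For the US
Census data, \cite{BSHNMR} reports $n=131{,}903{,}910$, $\gamma\approx64.22$ and
$\BY=25.5$, and obtains $m=247$ at $(\eps,\delta)=(1,10^{-8})$. With these
values, $\kappa=4\BY/(\sqrt{\gamma n}-2\BY)$ is admissible, and $\lambda=37$
gives $t<1.73\cdot10^{-3}$. For $m=21{,}000$ the additive term in the lemma is
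then below $e^{-18.8}<10^{-8}$, so the same budget allows about $85$ times as
many aggregates.

\appendix
\section{Utility Analysis of \LFA{}}\label{sec:utility}
The following lemma is standard \cite{Sarlos,Vershynin,Woodruff}. We prove it
so that the paper is self-contained.

\begin{lemma}\label{lem:embed}
Let $V\subseteq\R^n$ be a subspace of dimension $k$, and let $\eta\in(0,1]$.
With probability at least $1-2\cdot9^ke^{-m\eta^2/8}$, all $\bu\in V$ satisfy
$\big|\frac1m\|\bW\T\bu\|^2-\|\bu\|^2\big|\le2\eta\|\bu\|^2$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Put $\bM=\frac1m\bW\bW\T-\bI_n$. For a fixed unit vector
$\bz$, \eqref{eq:mgf} and \eqref{eq:log} give
$\E\exp(tm\,\bz\T\bM\bz/2)\le e^{mt^2/2}$ when $|t|\le1/2$. Markov's inequality
with $t=\pm\eta/2$ yields $\Pr[|\bz\T\bM\bz|>\eta]\le2e^{-m\eta^2/8}$.

Let $\mc T$ be a maximal set of unit vectors of $V$ at pairwise distances
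greater than $1/4$. The balls in $V$ of radius $1/8$ around its points are
disjoint and lie in a ball of radius $9/8$, so $|\mc T|\le9^k$. With the stated
probability, then, $|\bz\T\bM\bz|\le\eta$ for all $\bz\in\mc T$. Assume this.
Let $\rho$ be the norm of the symmetric bilinear form $\bM$ on $V$, so that
$\rho=|\bu\T\bM\bu|$ for some unit vector $\bu\in V$. By maximality, some
$\bz\in\mc T$ has $\|\bu-\bz\|\le1/4$. Therefore
\[
\rho\le|\bz\T\bM\bz|+|(\bu-\bz)\T\bM(\bu+\bz)|\le\eta+\rho/2,
\]
and $\rho\le2\eta$.
\end{proof}

\begin{proof}[Proof of the utility statement in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:embed} with $\eta=\theta/8$ to the span of $\by$ and the
columns of $\bX$, which has dimension at most $d+1$. Its conclusion holds with
probability at least \eqref{eq:prob}. Since
$\val(\Dagg,\br)=\|\bW\T(\by-\bX\br)\|^2$, every $\br\in\mc C$ then satisfies
\[
\left(1-\tfrac\theta4\right)\val(\bD,\br^*)
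\le\tfrac1m\val(\Dagg,\br^*)
\le\tfrac1m\val(\Dagg,\br)
\le\left(1+\tfrac\theta4\right)\val(\bD,\br).
\]
Take the infimum over $\br\in\mc C$, and use
$(1+\theta/4)/(1-\theta/4)\le1+\theta$ for $0<\theta\le2$.
\end{proof}

\end{document}
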